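# On the number of alignment steps in steepest descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several gradient methods for convex quadratic problems interrupt the Cauchy iteration with steps that push the gradient towards an eigenvector of the Hessian. We ask how much one such alignment step is worth, and show that it is worth a factor of order $\log\kappa$, where $\kappa$ is the condition number. For $1\le j\le\log\kappa$, we construct a monotone method with at most $2j+1$ non-Cauchy steps, at most $j$ of them aligning, that reduces the error in $N$ iterations by the factor $\exp(-(c\log\kappa/j)^jN/\kappa)$. It uses $N$ and the extreme eigenvalues, and requires $N\ge\sqrt\kappa$ times a logarithm of the initial data. The bound is optimal, up to the constant $c$, among gradient methods with these numbers of non-Cauchy and aligning steps, if $\kappa>64$, $N\ge(2j+2)\kappa\log\kappa$ and the dimension may exceed $N+1$. When steepest descent is close to its worst case and $\kappa\ge2000$, changing a single step length, with no spectral information, multiplies its asymptotic speed by at least $\frac12\log(\kappa/400)$.

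*Keywords:* steepest descent methods, quadratic optimization, alignment, worst-case complexity.

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx-b^Tx,\tag{1.1}$$
with $A$ symmetric positive definite, and the gradient methods
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\quad\alpha_k>0.\tag{1.2}$$
The steepest descent (SD) method uses the Cauchy step length $\alpha_k^{SD}=g_k^Tg_k/g_k^TAg_k$. We call any other step a *correction*. We call a step *aligning* if it strictly reduces the eigenvector residual
$$\min_\lambda\|Ag_k-\lambda g_k\|/\|g_k\|.\tag{1.3}$$

Akaike (1959) proved that a Cauchy step is never aligning, and that SD ends up alternating between two directions (see also Forsythe (1968); Nocedal *et al.* (2002)). If $A$ has an eigenvalue well inside its spectral interval, then for almost every starting point the asymptotic speed is of order $1/\kappa$, where $\kappa$ is the condition number (Yu (2023)).

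De Asmundis *et al.* (2013) break this pattern by inserting short steps among the Cauchy steps. They observe that in their method, SDA, the inserted steps hardly reduce the gradient and yet save most of the iterations. Related methods are studied in Dai & Yuan (2005), De Asmundis *et al.* (2014), Gonzaga & Schneider (2016) and Huang *et al.* (2022). We take from these works the idea that a short step makes later Cauchy steps long. All of these methods keep correcting throughout the run. So do the methods that reach the optimal speed $1/\sqrt\kappa$ through Chebyshev or arcsine-distributed steps (Young (1953); Pronzato & Zhigljavsky (2011); Gonzaga (2016)).

This leaves open what an individual alignment achieves. One special step can be decisive in two dimensions (Yuan (2006)), and one per cycle when the spectrum consists of two clusters (Oymak (2021)). For a general spectrum, however, the long Cauchy steps that follow an alignment amplify the interior eigencomponents, which destroy the alignment. One might therefore expect to gain only a constant factor.

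We show that the gain is a factor $\log\kappa$, because SD loses its alignment one scale at a time and makes progress at each scale. The gains of successive alignments can be made to multiply. Let $\Delta_k=f(x_k)-\min f$, and let $1\le j\le\log\kappa$. With at most $2j+1$ corrections, at most $j$ of them aligning, the best worst-case value of $\log(\Delta_0/\Delta_N)$ lies between
$$\Big(\frac{c\log\kappa}{j}\Big)^j\frac N\kappa\qquad\text{and}\qquad\Big(\frac{C\log\kappa}{j}\Big)^j\frac N\kappa,\tag{1.4}$$
where $c$ and $C$ are positive absolute constants. The first value is guaranteed by a monotone method that knows $N$ and the extreme eigenvalues, whenever $N\ge\sqrt\kappa\log(n/\pi_0)$, with $\pi_0$ as in Assumption 2 below. The second cannot be exceeded on a tridiagonal problem of dimension $N+2$, if $\kappa>64$ and $N\ge(2j+2)\kappa\log\kappa$. We know of no earlier result in which a bounded number of corrections improves the order $1/\kappa$ for arbitrary spectra.

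Section 2 describes the effect of Cauchy steps and corrections on the gradient, and bounds the speed at which alignment is lost. Section 3 analyses a single correction. Sections 4 and 5 prove the two bounds in (1.4).

We write $\lambda_i$ for the eigenvalues of $A$, $d_i$ for associated orthonormal eigenvectors, and $g_k=\sum_i\mu_i^kd_i$. Logarithms are natural and arithmetic is exact.

ASSUMPTION 1 We have $n\ge2$ and $\lambda_1>\dots>\lambda_n>0$, so that $\kappa=\lambda_1/\lambda_n$.

ASSUMPTION 2 The number $\pi_0=|\mu_1^0\mu_n^0|/\|g_0\|^2$ is positive.

Distinctness is no restriction, since components in the same eigenspace can be merged.

## 2. The Cauchy step and its corrections

Following Akaike, we put the weights $p_i^k=(\mu_i^k)^2/\|g_k\|^2$ at the points $\xi_i=(\lambda_i-\lambda_n)/(\lambda_1-\lambda_n)\in[0,1]$, and write $E_k$ for the resulting expectation. Let $s=\xi(1-\xi)$ and
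$$r_k=E_k\xi,\qquad t_k=\sigma_k^2=E_k(\xi-r_k)^2,\qquad z_k=r_k(1-r_k)=t_k+E_ks,$$
$$\omega_k=E_ks/z_k=1-t_k/z_k,\qquad\pi_k=(p_1^kp_n^k)^{1/2}.$$
The residual (1.3) equals $(\lambda_1-\lambda_n)\sigma_k$, and $\omega_k$ vanishes exactly when $g_k\in\operatorname{span}\{d_1,d_n\}$. Note that $\pi_k\le\sigma_k\le1/2$ and $t_k\le\min\{r_k,1-r_k\}$.

We first collect some identities, of which (2.1) and (2.4) are classical.

PROPOSITION 2.1 If $\pi_k>0$ and step $k$ is a Cauchy step, then
$$0\le t_{k+1}-t_k=\min\{E_kP^2/t_k:\ P\text{ a monic quadratic}\},\tag{2.1}$$
$$\pi_{k+1}/\pi_k=1+E_ks/t_k\ge e^{\omega_k},\tag{2.2}$$
$$|1-r_k-r_{k+1}|\le\omega_k/(1-\omega_k),\tag{2.3}$$
$$\Delta_{k+1}/\Delta_k=1-(E_k\lambda\,E_k\lambda^{-1})^{-1}\le1-\lambda_n\alpha_k.\tag{2.4}$$

*Proof.* The step multiplies the weights by $(\xi-r_k)^2/t_k$. Hence $(\xi-r_k)(\xi-r_{k+1})-t_k$ is $E_k$-orthogonal to $1$ and $\xi-r_k$, and has mean square $t_kt_{k+1}-t_k^2$. This gives (2.1). The multipliers at $\xi=0,1$ give $\pi_{k+1}/\pi_k=z_k/t_k=1/(1-\omega_k)$, and hence (2.2). The identity $E_k[(\xi-r_k)s]=t_k(1-r_k-r_{k+1})$ gives (2.3). Finally, (2.4) follows from $2\Delta_k=g_k^TA^{-1}g_k$ and $2(\Delta_k-\Delta_{k+1})=\alpha_k\|g_k\|^2$. □

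PROPOSITION 2.2 [Akaike (1959)] Under Assumptions 1-2, the SD method satisfies $p_i^k\to0$ for $1<i<n$, and $t_k\to t_*\in(0,1/4]$.

Let $\chi=\kappa/(\kappa-1)^2$. When the interior weights vanish, the ratio in (2.4) is $t_k/(t_k+\chi)$. The asymptotic speed of SD is therefore
$$\beta_{SD}=\lim_N\frac1N\log\frac{\Delta_0}{\Delta_N}=\log(1+\chi/t_*),\tag{2.5}$$
and the worst case is $t_*=1/4$.

When $\omega_k$ is small, one correction can set the variance to a prescribed value. For $0<\tau\le1/2$, define
$$\alpha_k(\tau)=\Big(\lambda_n+\frac{\lambda_1-\lambda_n}{1+\gamma}\Big)^{-1},\qquad\gamma=\sqrt{\frac{\tau(1-r_k)}{(1-\tau)r_k}}.\tag{2.6}$$
We compare each component with the nearer extreme one, by setting
$$y_i=\sqrt{\min\{\xi_i,1-\xi_i\}},\qquad R_i^k=\begin{cases}|\mu_i^k/\mu_n^k|&\text{if }\xi_i\le1/2,\\|\mu_i^k/\mu_1^k|&\text{otherwise.}\end{cases}$$

PROPOSITION 2.3 Let $\pi_k>0$, $\omega_k\le1/2$ and $\alpha_k=\alpha_k(\tau)$. Then $\alpha_k\le\frac32\alpha_k^{SD}$, so that $f$ decreases, and
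$$|t_{k+1}-\tau(1-\tau)|\le5\omega_k,\quad E_{k+1}s\le2\omega_k,\quad\pi_{k+1}\ge\sqrt\tau\,\pi_k,\quad R_i^{k+1}\le R_i^k/\sqrt{\tau t_k}.$$

*Proof.* We drop the index $k$. The first claim follows from $r(1+\gamma)\le r+\sqrt z\le3/2$. The weights are multiplied by $w/Ew$, where
$$w(\xi)=\frac{1-\tau}{1-r}\big(1-(1+\gamma)\xi\big)^2=\frac{1-\tau}{1-r}(1-\xi)+\frac\tau r\xi-Bs.$$
Here $B=\big(\sqrt{(1-\tau)/(1-r)}+\sqrt{\tau/r}\big)^2\le1/z$ by the Cauchy-Schwarz inequality. Thus
$$0\le w\le1/z,\qquad1-\omega\le Ew\le1,\qquad\tau-2\omega\le E(\xi w)\le\tau+\omega.$$
It follows that $E_{k+1}s\le2\omega$ and $|r_{k+1}-\tau|\le3\omega$, which give the bound on $t_{k+1}=z_{k+1}-E_{k+1}s$. The last two claims follow from $w(0)w(1)=\tau(1-\tau)/z\ge\tau$ and $w(0),w(1)\ge\tau$. □

The next result is our main tool. If the weight stays near the ends of the spectrum, the variance remains under control however many Cauchy steps are taken.

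PROPOSITION 2.4 Suppose that $\pi_a>0$ and that steps $a,\dots,a'-1$ are Cauchy steps. Let $v>0$ and $\varepsilon_k=\sum_{i:\,y_i>v}p_i^k$. If $\sum_{a\le k<a'}\varepsilon_k\le v^4$, then
$$\sigma_{a'}\le\sigma_a+5v^2/\sigma_a.$$

*Proof.* Taking $P=-s$ in (2.1) gives
$$t_{k+1}\le t_k+(v^4+\varepsilon_k)/t_a.\tag{2.7}$$

Suppose now that $t_k\ge8v^2$. Then $v^2\le1/32$, both $r_k$ and $1-r_k$ are at least $8v^2$, and $z_k\le t_k+2v^2\le5t_k/4$. Let $p^-,m_k^-,V^-$ be the weight, conditional mean and conditional variance of $[0,v^2]$. Define $p^+,m_k^+,V^+$ likewise for $[1-v^2,1]$.

Since $p^-(1-v^2)\le1-r_k=z_k/r_k$, we have $p^-/t_k\le3/(2r_k)$, and symmetrically for $p^+$. Taking $P=(\xi-m_k^-)(\xi-m_k^+)$ in (2.1) gives
$$t_{k+1}-t_k\le\frac32\Big(\frac{V^-}{r_k}+\frac{V^+}{1-r_k}\Big)+\frac{\varepsilon_k}{t_a}.$$
On $[0,v^2]$ the weights are multiplied, up to a constant, by $w=(1-\xi/r_k)^2$. There $0<w\le1$ and $w'\le-7/(4r_k)$. Using conditional moments,
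$$m_k^--m_{k+1}^-=-\operatorname{Cov}(\xi,w)/Ew\ge7V^-/(4r_k).$$
The same argument applies at the other end, so
$$t_{k+1}-t_k\le(m_k^--m_{k+1}^-)+(m_{k+1}^+-m_k^+)+\varepsilon_k/t_a.\tag{2.8}$$

We use (2.7) for the step at which $t_k$ crosses $8v^2$, if there is one, and sum (2.8) over the steps with $t_k\ge8v^2$. Each conditional mean stays in an interval of length $v^2$. Hence $t_{a'}\le t_a+10v^2+2v^4/t_a\le(\sigma_a+5v^2/\sigma_a)^2$. □

## 3. Steepest descent with one correction

SD supplies the spectral information that (2.6) requires. By Proposition 2.2 and (2.3), the roots of
$$\Big(\lambda-\frac1{\alpha_{k-1}^{SD}}\Big)\Big(\lambda-\frac1{\alpha_k^{SD}}\Big)=\frac{\|g_k\|^2}{(\alpha_{k-1}^{SD}\|g_{k-1}\|)^2}\tag{3.1}$$
tend to $\lambda_1$ and $\lambda_n$, since in the variable $\xi$ this equation reads $(\xi-r_{k-1})(\xi-r_k)=t_{k-1}$. The SDA step is the reciprocal of the sum of these roots, and the step of Yuan (2006) is the reciprocal of the larger one.

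ALGORITHM 1 (One correction)

> **choose** $x_0$ and $N$; $m\leftarrow\lceil4N/5\rceil$
>
> take $m$ Cauchy steps
>
> take the step $\alpha_m(10/\kappa)$, with $\lambda_1,\lambda_n$ replaced everywhere by the roots of (3.1) for $k=m$
>
> take Cauchy steps until $k=N$

PROPOSITION 3.1 Fix $A$, $b$ and $x_0$ satisfying Assumptions 1-2, with $\kappa\ge2000$ and $t_*>2/9$. Then Algorithm 1 is monotone for large $N$, and
$$\liminf_N\frac1N\log\frac{\Delta_0}{\Delta_N}\ge\frac12\log\Big(\frac\kappa{400}\Big)\,\beta_{SD}.$$

*Proof.* The symbols $O$ and $o$ refer to $N\to\infty$ with the problem fixed. Let $\tau=10/\kappa$ and $v_0=\sqrt{\tau(1-\tau)}<1/14$. The correction differs from (2.6) by $o(1)$, and $\omega_m\to0$. By Proposition 2.3 and continuity, it decreases $f$, the interior weights remain $o(1)$, and $\sigma_{m+1}$ and $\pi_{m+1}$ tend to $v_0$. Then (2.2) gives $\sum_{m<k<N}\omega_k=O(1)$.

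By (2.3), two consecutive Cauchy steps multiply $|\mu_i^k/\mu_n^k|$ by $|1-s_i/t_k|+O(\omega_k)$, where $s_i=s(\xi_i)$. We have $|1-y|<e^{-y}$ for $0<y\le9/8$, and $\log|1-y|\le0.7\sqrt y$ for $y>0$. We apply the first inequality before the correction and the second after it. Since $\sigma_k$ is nondecreasing for $k>m$, we obtain, for $1<i<n$ and $k>m$,
$$\log p_i^k\le-S\sqrt{s_i}\,(\sqrt{s_i}-h_k)+O(1),\qquad S=\frac m{t_*},\quad h_k=\frac{0.7}S\sum_{m<l<k}\frac1{\sigma_l}.\tag{3.2}$$
From $\sigma_l\le1/2$ and $t_*>2/9$ we get $\liminf h_N>1/14$.

Fix $\eta>0$. Let $v_l=v_0e^{l\eta}$, and let $M$ be the largest integer with $v_M\le1/14$. Set $k_0=m+1$. For $1\le l\le M$, choose $k_l$ with $h_{k_l}=v_l+o(1)$ and $\omega_{k_l}=o(1)$. Such an index exists within $\sqrt N$ steps of the time at which $h_k$ crosses $v_l$, and it satisfies $\pi_{k_l}=\sigma_{k_l}+o(1)$.

For $m<k<k_l$, the weights with $s_i>v_l^2$ are exponentially small by (3.2). Up to an exponentially small term, (2.1) and (2.2) then give $t_{k+1}-t_k\le v_l^2(\pi_{k+1}/\pi_k-1)$. All the ratios $\pi_{k+1}/\pi_k$ are at least one, so
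$$t_{k_l}-t_{k_{l-1}}\le v_l^2(\pi_{k_l}/\pi_{k_{l-1}}-1)+o(1).$$

Consider any subsequence of values of $N$ along which every $\sigma_{k_l}$ has a limit $\bar\sigma_l$. Then $\bar\sigma_l\ge\bar\sigma_{l-1}$, and either equality holds or $\bar\sigma_l\bar\sigma_{l-1}\le v_l^2$. In both cases $a_l=\log(v_l/\bar\sigma_l)$ satisfies $a_l^2\le(a_{l-1}+\eta)^2$. Since $a_0=0$, summation gives $\sum_{l<M}a_l\ge-M\eta/2$. With $\Gamma=\sum_{m<k<N}1/t_k$, we find
$$\frac{0.7\,\Gamma}S+o(1)\ge\sum_{0<l<M}\frac{v_l-v_{l-1}}{\bar\sigma_l}=(1-e^{-\eta})\sum_{0<l<M}e^{a_l}\ge(1-e^{-\eta})\Big(M-1-\frac{M\eta}2\Big).$$
Letting $\eta\to0$ yields $\liminf\Gamma/S\ge\log(\kappa/1960)/1.4$.

The first $m$ steps reduce $\log\Delta_k$ by $m\beta_{SD}+o(N)$. All but $o(N)$ of the later steps have interior weights $o(1)$, uniformly. Each of these reduces $\log\Delta_k$ by $\log(1+\chi/t_k)+o(1)\ge0.9\chi/t_k+o(1)$, because $\chi/t_k\le1/9$. As $\chi/t_*\ge\beta_{SD}$, the lower limit in the statement is at least
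$$\Big(0.8+\frac{0.9\cdot0.8}{1.4}\log\frac\kappa{1960}\Big)\beta_{SD}\ge\frac12\log\Big(\frac\kappa{400}\Big)\beta_{SD}.\qquad\square$$

Formula (3.2) shows the mechanism. The first phase suppresses the interior components. After the correction they return starting from the ends of the spectrum, and on average each doubling of $h_k$ yields progress at least comparable to that of the whole first phase.

## 4. Steepest descent with $j$ alignments

The long steps also suppress the components closest to the ends of the spectrum, by a logarithmic factor faster than SD does. A second alignment, at a finer scale, can exploit this. Before it, the components that have returned must be suppressed again, and this needs only a correction that increases the variance.

Given $j\ge1$, let
$$\theta=\kappa^{-1/5},\qquad K=\kappa^{1/(30j)},\qquad F=\frac{\log K}{400}.$$
We call an index $k$ *regular* if $\omega_k\le\theta/10$. The instruction RUN$(H)$ takes Cauchy steps until the sum of $1/\sigma_k$ over these steps is at least $H$ and the current index is regular. If $F<1$, Algorithm 2 is defined to be SD.

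ALGORITHM 2 ($j$ alignments)

> **choose** $x_0$, $N$ and $j$
>
> take Cauchy steps until $k$ is regular; **if** $t_k<2/9$, take the step $\alpha_k(1/2)$
>
> take $\lceil N/4\rceil$ Cauchy steps, and continue until $k$ is regular
>
> $S\leftarrow N/4$; $u\leftarrow1/4$
>
> **for** $q=1,\dots,j$
>
> > take the step $\alpha_k(2u^2/K^2)$ (*alignment*)
> >
> > RUN$(Su/8)$
> >
> > **if** $\sigma_k<u$, take the step $\alpha_k(2u^2)$
> >
> > RUN$(Su/8)$
> >
> > $S\leftarrow FS$; $u\leftarrow u/K^3$
>
> **endfor**
>
> take Cauchy steps until $k=N$

PROPOSITION 4.1 Under Assumptions 1-2, let $j\ge1$ and $N\ge\sqrt\kappa\log(n/\pi_0)$. Then Algorithm 2 is monotone and makes at most $2j+1$ corrections, at most $j$ of them aligning. Moreover,
$$\frac{\Delta_N}{\Delta_0}\le\exp\Big(-\Big(\frac{\log\kappa}{12000\,j}\Big)^j\frac N{8\kappa}\Big).\tag{4.1}$$

*Proof.* The exponent in (4.1) is $-F^jN/(8\kappa)$. If $F<1$, the claim follows from (2.4). We therefore assume $F\ge1$, so that $\log K\ge400$, $\log\kappa\ge12000j$, and $S\ge N/4$ throughout.

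*Step 1: corrections and number of steps.* Every correction is made at a regular index. By Proposition 2.3, $t_k\ge2/9$ when the $\lceil N/4\rceil$ Cauchy steps begin. In the loop $\tau=2v^2$ with $v=u$ or $v=u/K$, and $\sqrt\theta=K^{-3j}\le v\le1/4$. Such a correction produces
$$v\le\sigma_{k+1}\le2v.\tag{4.2}$$
Hence only the $j$ marked steps can be aligning, and $t_k\ge\theta$ in the loop. All steps decrease $f$.

Let $\Lambda=\log(n/\pi_0)+(2j+1)\log(1/\theta)$. A correction lowers $\log\pi_k$ by at most $\log(1/\theta)$, and $\pi_k\le1$. By (2.2), at most $W=10\Lambda/\theta$ Cauchy steps have an irregular index.

The hypothesis on $N$ gives $\Lambda\le2N(\log\kappa)^2/\sqrt\kappa$ and $\theta\ge N^{-2/5}$. Since $K\le\kappa^{1/30}$ and $\log\kappa\ge12000$, it follows that
$$\frac{W+1}\theta\le\frac N{10^4K},\qquad Ne^{2\Lambda-N\theta/4}\le\theta^2.\tag{4.3}$$
Each RUN exceeds its target by at most $(W+1)/\sqrt\theta\le Su/8$, so it satisfies
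$$Su/8\le\sum1/\sigma_k\le Su/4.\tag{4.4}$$
In particular, it has at most $Su/8$ steps. The product $Su$ starts at $N/16$ and is at least halved in each round. Thus the loop ends before iteration $N$.

*Step 2: depth of the components.* Let $c_k$ be the number of corrections before index $k$, and define the *depth*
$$D_i^k=\log(1/\pi_0)+c_k\log(1/\theta)-\log R_i^k.$$
Since $R_i^k\le1/\pi_k$, depths are nonnegative. By Proposition 2.3, the corrections in the loop do not reduce them. Also $p_i^k\le(R_i^k)^2\le n^{-1}e^{2\Lambda-2D_i^k}$. With (4.3), this gives the following criterion.

(a) Proposition 2.4 applies with a given $v\ge\sqrt\theta$ as long as $D_i^k\ge Sv^2/2$ for all $i$ with $y_i>v$.

A Cauchy step multiplies $R_i^k$ by $|1-y_i^2/\rho_k|$, where $\rho_k=r_k$ if $\xi_i\le1/2$ and $\rho_k=1-r_k$ otherwise. Since $\rho_k\ge t_k$ and $\max\{1,a^2\}\le e^a$ for $a\ge0$, the following hold over consecutive Cauchy steps.

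(b) The depth $D_i$ falls by at most $y_i\sum1/\sigma_k$.

(c) If $y_i\le\sigma_k$ at the start, then $D_i$ rises by at least $y_i^2\sum1/\rho_k$.

At a regular Cauchy step in the loop, $\min\{r_k,1-r_k\}\le2z_k\le2.2t_k$. By (2.3), $\min\{\rho_k,\rho_{k+1}\}\le3t_k$ for either choice of $\rho$. We sum over the regular steps of a RUN other than its last step, and use (4.3). For either choice of $\rho$, this gives
$$\sum\frac1{\rho_k}\ge\frac16\Big(\sum\frac1{t_k}-\frac N{10^4K}\Big),\tag{4.5}$$
where both sums extend over the whole RUN.

We prove by induction that each round starts with
$$D_i\ge S\,y_i\min\{y_i,u\}\qquad\text{for all }i.\tag{4.6}$$
When $t_k\ge2/9$ we have $1/3\le\rho_k\le2/3$, and so $|1-y_i^2/\rho_k|\le1-y_i^2$. This proves (4.6) for the first round. Now assume (4.6) at the start of some round. By (b) and (4.4), throughout that round
$$D_i\ge Suy_i/2\qquad\text{if }y_i>u.\tag{4.7}$$

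*Step 3: the first RUN.* Let $v_l=2^lu/K$, and let $M$ be the largest integer with $v_M\le u/4$. Then $2^M>K/8$. For $0\le l\le M$, let $k_l$ be the first index at which the sum of $1/\sigma_k$ over the completed steps of this RUN reaches $Sv_l/2$. Set $w_l=v_l/\sigma_{k_l}$.

Before $k_l$, criterion (a) holds with $v=v_l$, by (b), (4.6) and (4.7). Proposition 2.4 and (4.2) give $w_0\ge1/7$ and, for $l\ge1$,
$$\sigma_{k_l}\le\sigma_{k_{l-1}}(1+20w_{l-1}^2)\le\sigma_{k_{l-1}}e^{5w_{l-1}}.$$
Thus $\log w_l\ge\log w_{l-1}+\log2-5w_{l-1}$. Summing, and using $\log w_M\le5w_M$, we obtain
$$5\sum_{l=0}^Mw_l\ge\log(K/56).$$

The steps between $k_{l-1}$ and $k_l$ (for $l=0$, those before $k_0$) contribute at least $Sv_l/4-1/\sqrt\theta\ge Sv_l/5$ to $\sum1/\sigma_k$. They therefore contribute at least $Sw_l/5$ to $\sum1/t_k$. Consequently $\sum1/t_k\ge(S/25)\log(K/56)\ge(S/50)\log K$, and (4.5) gives
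$$\sum1/\rho_k\ge FS.\tag{4.8}$$

*Step 4: the second RUN.* By (4.7), Proposition 2.4 applies to both RUNs with $v=u$. The first ends with $\sigma_k\le6uK$. The second starts with $u\le\sigma_k\le6uK$, and so keeps $\sigma_k\le7uK$. By (4.4) it has $\sum1/t_k\ge S/(56K)$, and (4.5) gives
$$\sum1/\rho_k\ge S/(400K).\tag{4.9}$$

Let $S'=FS$ and $u'=u/K^3$. At the end of the round there are three cases.

- If $y_i\le u/K$, then $D_i\ge S'y_i^2$, by (4.8) and (c) applied to both RUNs.
- If $u/K<y_i\le u$, then $D_i\ge Sy_i^2/(400K)\ge S'u'y_i$, by (4.9), (c) and $\log K\le K$.
- If $y_i>u$, then $D_i\ge S'u'y_i$, by (4.7).

This proves (4.6) for the next round.

*Step 5: conclusion.* In the last round, (4.8) gives $\sum1/r_k\ge F^jN/4$. There $r_k\ge\theta\ge1/\kappa$, so
$$\lambda_n\alpha_k=\frac1{1+(\kappa-1)r_k}\ge\frac1{2\kappa r_k}.$$
Inequality (2.4) now yields (4.1). □

## 5. A lower bound

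We now show that no choice of corrections does essentially better, even with full knowledge of the problem and without monotonicity. We use a tridiagonal problem of the kind familiar from first-order complexity theory (Nesterov (2004)). Logarithmic potentials of step lengths were used by Pronzato & Zhigljavsky (2011), and bounds on the number of long steps in a prescribed schedule appear in Tsai *et al.* (2026). Here we combine such a count with the fact that only aligning steps lower $t_k$.

In this section $\kappa>64$ is a parameter. Let $T$ be the $n\times n$ matrix with ones on the two diagonals adjacent to the main one and zeros elsewhere, and set
$$A=\frac{\kappa+1}2I+\frac{\kappa-1}4T,\qquad g_0=(1,0,\dots,0)^T.\tag{5.1}$$
The eigenvalues lie in $[1,\kappa]$, and for $n\ge\kappa$ the condition number is between $\kappa/2$ and $\kappa$.

PROPOSITION 5.1 There is an absolute constant $C$ with the following property. Let $1\le j\le\log\kappa$, $J\ge j$, $N\ge(J+1)\kappa\log\kappa$ and $n\ge N+2$. Suppose that $N$ steps (1.2) are applied to (5.1), with at most $J$ corrections, at most $j$ of them aligning. Then
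$$\frac{\Delta_N}{\Delta_0}\ge\exp\Big(-\Big(\frac{C\log\kappa}j\Big)^j\frac N\kappa\Big).$$

*Proof.* We use the variable $\xi=(\lambda-1)/(\kappa-1)$, which rescales all $\sigma_k$ by the same factor. The weights of $g_0$ form the $n$-point Gauss rule for
$$d\nu=\tfrac8\pi\sqrt{\xi(1-\xi)}\,d\xi\quad\text{on }[0,1].$$
The rule is exact up to degree $2n-1\ge2N+3$. Thus $\|g_k\|$, $r_k$ and $t_k$ can be computed from $\nu$ for $k\le N$.

We need two elementary facts.

(i) The mean of $\log|s-z|$ over an $s$-interval of length $a$ is at least $\log(a/(2e))$, for every real $z$. The minimum occurs when $z$ is the midpoint.

(ii) For $z>0$, the mean of $\log|1-s/z|$ over $[0,a]$ is at least $-5a/z$. For $z<2a$ this follows from (i). Otherwise it follows from $\log(1-y)\ge-2y$ on $[0,1/2]$.

*Step 1: counting steps of small variance.* Let $\zeta_l=(1/\alpha_l-1)/(\kappa-1)>-1$, which equals $r_l$ for a Cauchy step. The polynomial
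$$Q_k(\xi)=\prod_{l<k}\frac{\xi-\zeta_l}{\sqrt{E_l(\xi-\zeta_l)^2}}$$
has $\int Q_k^2\,d\nu=1$. By the symmetry of $\nu$ and the Cauchy-Schwarz inequality, the function
$$\Phi_k(s)=|Q_k(\xi)Q_k(1-\xi)|=\prod_{l<k}\frac{|s-\zeta_l(1-\zeta_l)|}{E_l(\xi-\zeta_l)^2}$$
has $\nu$-integral at most one. Under $\nu$, the variable $s$ has density at least $5\sqrt s$ on $(0,1/4)$. By Jensen's inequality, for $0<a\le1/4$ the mean of $\log\Phi_k$ over $[0,a]$ is at most $\frac32\log(1/a)$.

The factors of $\Phi_k$ contribute to this mean as follows.

- A Cauchy step with $t_l\le a/16$ contributes at least $\log(8/e)>1$, by (i).
- Any other Cauchy step contributes at least $-5a/t_l$, by (ii) and $z_l\ge t_l$.
- A correction contributes at least $\log(a/(8e))$. If $\zeta_l\le2$, this follows from (i), since the denominator is at most 4. If $\zeta_l>2$, the factor is at least $(\zeta_l-1)^2/\zeta_l^2\ge1/4$.

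Let $\mathcal C$ be the set of Cauchy steps, and put $a=16\delta$. For $\delta\le1/64$ and $k\le N$, we obtain
$$\#\{l\in\mathcal C:\ l<k,\ t_l\le\delta\}\le80\delta\sum_{l\in\mathcal C,\ l<k,\ t_l>\delta}\frac1{t_l}+2(J+1)\log\frac1\delta.\tag{5.2}$$

*Step 2: the sum of the Cauchy step lengths.* Let $\delta_m=2^{-m}/64$, and let $L$ be the least integer with $\delta_L\le1/\kappa$. Then $1\le L\le2\log\kappa$. The *class* of a Cauchy step $l$ is the least $m<L$ with $t_l>\delta_m$, or $L$ if there is none. Since $\alpha_l\le\min\{1,1/(\kappa t_l)\}$, a step of class $m$ has $\kappa\alpha_l\le1/\delta_m$.

For $0\le q\le j$, let *stretch* $q$ consist of the indices preceded by exactly $q$ aligning steps. Within a stretch, $t_l$ is nondecreasing. Let $G(q,m)$ be the number of Cauchy steps of class $m$ in stretch $q$, divided by $\delta_m$, and let
$$U_q(m)=\sum_{q'\le q,\ m'\le m}G(q',m'),\qquad U_{-1}=0.$$

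Clearly $G(q,0)\le64N$. If $m\ge1$ and $G(q,m)>0$, we apply (5.2) with $\delta=\delta_{m-1}$, where $k-1$ is the last step of class $m$ in stretch $q$. Every step in the sum on the right has class less than $m$. By monotonicity, it also belongs to an earlier stretch. Hence
$$G(q,m)\le160\,U_{q-1}(m-1)+2(J+1)(\log\kappa)/\delta_m.$$
The last terms sum over $m\le L$ to at most $8(J+1)\kappa\log\kappa\le8N$. Therefore
$$U_q(m)\le72N+160\sum_{m'\le m}U_{q-1}(m').$$
Induction on $q$ gives $U_q(m)\le72N\cdot161^q\binom{m+q}q$, and so
$$\sum_{l\in\mathcal C}\alpha_l\le72\cdot161^j\binom{L+j}j\frac N\kappa.\tag{5.3}$$

*Step 3: the error.* The mean of $\log|1-\alpha\lambda|$ over $\lambda\in[1,2]$ is at least $-13\min\{\alpha,1/4\}$. This follows from (i) if $\alpha>1/4$, and from $\log(1-y)\ge-2y$ otherwise.

We restrict the integral $\|g_N\|^2=\int\prod_l(1-\alpha_l\lambda)^2\,d\nu$ to $\lambda\in[1,2]$, where the density of $\nu$ is at least $\sqrt\xi$. Jensen's inequality and $\Delta_N/\Delta_0\ge\|g_N\|^2/\kappa$ give
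$$\log\frac{\Delta_0}{\Delta_N}\le3\log\kappa+7J+26\sum_{l\in\mathcal C}\alpha_l\le\frac{3N}\kappa+26\sum_{l\in\mathcal C}\alpha_l.$$
The claim follows from (5.3) and $\binom{L+j}j\le(3e\log\kappa/j)^j$. □

Problem (5.1) has $\pi_0=\frac2{n+1}\sin^2\frac\pi{n+1}\ge8/(n+1)^3$. For $J=2j+1$, $N\ge(2j+2)\kappa\log\kappa$ and $n=N+2$, it therefore satisfies the hypotheses of both Propositions 4.1 and 5.1. This proves (1.4).

Under the hypotheses of Proposition 5.1, a speed-up by a fixed power of $\kappa$ requires at least a constant times $\log\kappa$ aligning steps. Conversely, Proposition 4.1 with $j=\lfloor\log\kappa/(12000e)\rfloor$ gives a speed-up by a small power of $\kappa$, when $\kappa$ is large.

We have not optimized the constants, and those of Proposition 4.1 are far too poor to predict practical performance. The analysis also uses exponentially small components, whose size rounding errors would limit. Finally, (1.4) is sharp in the number of aligning steps, but we do not know whether the $j+1$ non-aligning corrections of Algorithm 2 can be avoided in the worst case.
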